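\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\T}{\mathcal{T}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lab}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\Jopt}{J_{\mathrm{opt}}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cell}[1]{\langle #1\rangle}

\begin{document}

\title{A Direct Convergence Proof for Abstraction-Refinement Based
Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of
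Leong and Prabhakar for discrete-time piecewise linear systems with regular
objectives. If the running cost is continuous and a robust optimal control
exists, the optimal costs of finer and finer grid abstractions converge to the
true optimal cost. The proof plays the cells of the optimal inputs open loop.
One induction confines all resulting abstract paths to a thin tube around the
optimal trajectory, and also gives an explicit error bound. Convergence is
proved for systems that cannot leave their state space, which is the condition
under which the original abstraction was shown to be sound. It is proved for
all other systems once the abstract inputs that may leave the state space are
disabled. A scalar example shows that the conclusion can fail when neither
provision is made.
\end{abstract}

\begin{IEEEkeywords}
Optimal control, Piecewise linear systems, Finite abstractions, Convergence.
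\end{IEEEkeywords}

\section{Introduction}

Abstraction-based synthesis replaces a control system by a finite game. States
and inputs are grouped into cells, the controller picks an input cell, and an
adversary picks one of the possible successor cells. If each move is charged
its worst-case cost and the abstraction is sound, the value of the game is an
upper bound on the optimal cost of the system. One then wants to know whether
this bound becomes exact as the cells shrink.

Leong and Prabhakar \cite[Theorem~6]{LP} studied this question for piecewise
linear systems with a continuous cost and a regular objective. Their answer is
positive whenever some optimal trajectory keeps a positive distance from the
boundaries of the regions it visits.

This paper proves their theorem directly. The controller ignores the adversary
and plays the cells containing the optimal inputs, one after another. Each move
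of the adversary adds an error of at most one cell diameter. The optimal
control has finitely many steps, so the accumulated error vanishes with the
cell size.

\subsection{Related work and contributions}

The proof in \cite{LP} begins with two perturbation estimates, for trajectories
and for costs. It then works backwards in time to build a non-uniform partition
on which some strategy has exactly one path. Finally, it transfers this
strategy to a uniform grid, and compares costs through a weighted simulation
preorder. Two of these steps need repair as written. Lemma~8 of \cite{LP}
derives a linear cost estimate from continuity alone, which fails for the cost
$\sqrt{|u|}$ at $u=0$. Lemma~9 of \cite{LP} places a trajectory point in the
interior of a grid cell, which is impossible if a coordinate of that point is
zero.

Reissig and Rungger \cite{RR} prove convergence for nonlinear systems with
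disturbances, and they treat the whole value function rather than one initial
state. Their argument uses a fixed-point characterization of the value
function, its semicontinuity, and valuated alternating simulation relations.
Convergence results in other settings include \cite{GJ} for set-oriented
discretizations and \cite{GL} for stochastic systems.

The contribution here is a simpler proof of the theorem in \cite{LP}. It rests
on the observation that the strategy need not have a single path: its branching
is absorbed by one forward estimate on the given grid. The auxiliary partition,
the backward construction, the comparison between grids and the simulation
preorder all disappear. No dynamic programming is used either.

The ingredients are familiar. The estimate is a discrete Gr\"onwall bound, like
\cite[Lemma~7]{LP}, but applied to abstract paths. Liu \cite{Liu} views abstract
paths as trajectories of a slightly perturbed system, and following a
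trajectory with positive clearance is a standard device in motion planning
\cite{PF}. Lemma~\ref{lem:extract} below is the usual controller refinement
argument \cite{LP,RWR}.

One hypothesis has to be made explicit. The abstraction of \cite{LP} is shown
to be sound for \emph{complete} systems, in which no input leads out of the
state space \cite[Proposition~4]{LP}. The convergence proof there relies on
soundness, but the theorem does not repeat the hypothesis. We prove the theorem
for complete systems with the abstraction unchanged, and for arbitrary systems
with the standard guard against leaving the state space. With neither, the
statement is false.

\subsection{Paper Outline}

Sections \ref{sec:notation}--\ref{sec:abs} collect the definitions, which follow
\cite{LP} apart from the guard. Section~\ref{sec:pwl} states the theorem, and
the entire proof is in Section~\ref{sec:analysis}. Section~\ref{sec:example}
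gives the counterexample, and Section~\ref{sec:conclusion} concludes.

\section{Notations}\label{sec:notation}

We write $\norm{\cdot}$ for the maximum norm and for the matrix norm it
induces. Diameters are measured in this norm, and
$\B_r(x)=\{y\in\R^n : \norm{y-x}\le r\}$. Given a partition of a set, the cell
containing a point $z$ is denoted by $\cell{z}$. The infimum of the empty set
is $\infty$.

\section{Weighted Transition Systems}\label{sec:wts}

\begin{definition}
A \emph{weighted transition system} $\T=(\St,s_0,\U,\Delta,\Lab,\W)$ consists
of a state set $\St$, an initial state $s_0$, an input set $\U$, transitions
$\Delta\subseteq\St\times\U\times\St$, a labeling $\Lab$ of the states by a
finite alphabet, and weights $\W:\Delta\to[0,\infty)$. An input $u$ is
\emph{enabled} at $s$ if $(s,u,s')\in\Delta$ for some $s'$. The system is
\emph{complete} if every input is enabled at every state.
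\end{definition}

\paragraph{Paths and properties}
A \emph{path} is a finite or infinite sequence $s_0u_0s_1u_1\ldots$ that starts
at the initial state and has all $(s_t,u_t,s_{t+1})$ in $\Delta$. Its
\emph{trace} is $\Lab(s_0)\Lab(s_1)\ldots$, and its \emph{cost} is the sum of
its weights. A \emph{property} $\Pi$ is a set of finite words over the
alphabet. In \cite{LP} the property is regular, but the proof below does not
need this.

\paragraph{Strategies}
A \emph{strategy} $\sigma$ is a partial map that sends a finite path to an input
enabled at its last state. A path \emph{conforms} to $\sigma$ if each of its
inputs is the value of $\sigma$ on the preceding part of the path. A finite
conforming path is \emph{maximal} if $\sigma$ is undefined on it. The strategy
is \emph{winning} if no infinite path conforms to it and every maximal path has
its trace in $\Pi$.

\paragraph{Cost of strategies}
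The \emph{cost} of a winning strategy is the supremum of the costs of its
maximal paths. The \emph{optimal cost} of $\T$ is the infimum of the costs of
its winning strategies.

\section{Abstraction}\label{sec:abs}

Fix finite partitions of $\St$ and $\U$ such that $\Lab$ is constant on each
state cell.

\begin{definition}\label{def:abs}
The \emph{plain abstraction} of $\T$ has the cells as its states and inputs,
the initial state $\cell{s_0}$, and the inherited labels. A triple $(S,V,S')$
of cells is a transition if $S\times V\times S'$ meets $\Delta$. Its weight is
the supremum of $\W$ over this intersection.

A pair $(S,V)$ is \emph{safe} if every $u\in V$ is enabled at every $s\in S$.
The \emph{guarded abstraction} keeps only the transitions $(S,V,S')$ for which
$(S,V)$ is safe.
\end{definition}

The plain abstraction is \cite[Definition~5]{LP}. The guard is the usual
requirement that an abstract input be admissible throughout its cell; compare
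\cite[Definition~V.2(i)]{RWR}. If $\T$ is complete, all pairs are safe and the
two abstractions coincide.

\section{Optimal Control of Piecewise Linear Systems}\label{sec:pwl}

\subsection{Problem Formulation}

A piecewise linear system $\D$ has a compact state space $\X\subseteq\R^n$ and
a compact input space $\U\subseteq\R^p$. The state space is partitioned into
polyhedral \emph{regions} $P_0,\ldots,P_m$, each carrying a label. The dynamics
are
\[
  f(x,u)=A_jx+B_ju \qquad (x\in P_j),
\]
and the running cost $\J:\X\times\U\to[0,\infty)$ is continuous. Fix an initial
state $x_0^*\in\X$ and a property $\Pi$.

The transition system $\T_\D$ has a transition $(x,u,f(x,u))$ of weight
$\J(f(x,u),u)$ whenever $f(x,u)\in\X$. It is therefore complete exactly when
$f(\X\times\U)\subseteq\X$. Since $\T_\D$ is deterministic, a winning strategy
amounts to a \emph{winning control}: a finite input sequence whose trajectory
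from $x_0^*$ stays in $\X$ and has its trace in $\Pi$.\footnote{The empty
sequence is allowed. If it wins, then $\T_\D$ and all its abstractions have
optimal cost zero.}

\begin{problem}
Find the optimal cost $\Jopt$ of $\T_\D$ and a winning control that attains it.
\end{problem}

\subsection{Solution}

For $\epsilon>0$, take finite partitions of $\X$ and $\U$ into cells of diameter
at most $\epsilon$, with the label constant on each state cell. This covers the
grids of width $\epsilon$ used in \cite{LP}, however their faces are assigned
and however their cells are split to respect labels and initial states. Let
$\hat\T_\epsilon$ be the resulting abstraction of $\T_\D$, either plain or
guarded. Its weights are finite because $\J$ is bounded. Let $J_\epsilon$ be
its optimal cost.

Algorithm~1 of \cite{LP} runs through $\epsilon=\epsilon_0/2^i$ for
$i=0,1,\ldots$. In each round it computes $J_\epsilon$ and an optimal strategy
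of $\hat\T_\epsilon$, and extracts from that strategy a controller for $\D$. On
a coarse grid there may be no winning strategy, and then $J_\epsilon=\infty$.

\subsection{Analysis of the Algorithm}\label{sec:analysis}

\begin{definition}
A winning control $\bu^*=(u_0^*,\ldots,u_{N-1}^*)$ with trajectory
$x_0^*,\ldots,x_N^*$ is \emph{robust}, with \emph{margin} $r>0$, if for
$0\le t\le N$ the ball $\B_r(x_t^*)$ lies in the region containing $x_t^*$.
\end{definition}

This is \cite[Definition~7]{LP}, with $r$ the least of the finitely many radii
there. Put
\[
  K=1+\max_j\bigl(\norm{A_j}+\norm{B_j}\bigr),\qquad
  \omega(\delta)=\sup\bigl\{|\J(z)-\J(z')| :
     z,z'\in\X\times\U,\ \norm{z-z'}\le\delta\bigr\}.
\]
By uniform continuity, $\omega(\delta)\to0$ as $\delta\to0$.

\begin{thm}\label{thm:main}
Suppose that $\D$ has a robust optimal control, with $N$ inputs and margin $r$.
\begin{enumerate}
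\item[(a)] If $K^N\epsilon\le r$, then
  $J_\epsilon\le\Jopt+N\,\omega(K^N\epsilon)$.
\item[(b)] Whenever $J_\epsilon$ is finite, $\hat\T_\epsilon$ has a winning
  strategy $\hat\sigma_\epsilon$ of cost exactly $J_\epsilon$.
\item[(c)] If $\T_\D$ is complete or the abstractions are guarded, then
  $\hat\sigma_\epsilon$ yields a winning control for $\D$ of cost at most
  $J_\epsilon$, and
  \[
     \lim_{i\to\infty}J_{\epsilon_0/2^i}=\Jopt .
  \]
\end{enumerate}
\end{thm}

Each part comes from one lemma. The first says that a robust control, rounded
to cells, wins the abstract game at nearly the same cost.

\begin{lemma}\label{lem:tube}
Let $\bu^*$ be a robust winning control with $N$ inputs, margin $r$ and cost
$J^*$. If $K^N\epsilon\le r$, then the strategy that plays
$\cell{u_0^*},\ldots,\cell{u_{N-1}^*}$ and stops is winning in
$\hat\T_\epsilon$, with cost at most $J^*+N\,\omega(K^N\epsilon)$.
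\end{lemma}

\begin{IEEEproof}
Let $\rho_t=K^t\epsilon$, so that $\epsilon\le\rho_t\le r$ for $0\le t\le N$.
We show by induction that every cell $S$ reached after $t$ steps satisfies
\begin{equation}\label{eq:tube}
  S\subseteq\B_{\rho_t}(x_t^*).
\end{equation}
This holds for $t=0$, where $S=\cell{x_0^*}$. Assume it for some $t<N$, and let
$x\in S$ and $u\in\cell{u_t^*}$. By robustness, $x$ and $x_t^*$ lie in the same
region $P_j$. Hence
\begin{equation}\label{eq:step}
  \norm{f(x,u)-x_{t+1}^*}
  \le\norm{A_j}\rho_t+\norm{B_j}\epsilon
  \le(K-1)\rho_t
  \le\rho_{t+1}-\epsilon .
\end{equation}
In particular $f(x,u)\in\B_r(x_{t+1}^*)\subseteq\X$. So $(S,\cell{u_t^*})$ is
safe, and $\cell{u_t^*}$ is enabled at $S$ in either abstraction. Every
successor cell contains such a point $f(x,u)$ and has diameter at most
$\epsilon$. It therefore lies in $\B_{\rho_{t+1}}(x_{t+1}^*)$, which completes
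the induction.

Every maximal path thus has $N$ steps. By \eqref{eq:tube} and robustness, its
trace is that of $x_0^*,\ldots,x_N^*$, which belongs to $\Pi$. By
\eqref{eq:step}, each pair $(f(x,u),u)$ above is within $\rho_N$ of
$(x_{t+1}^*,u_t^*)$. So step $t$ has weight at most
$\J(x_{t+1}^*,u_t^*)+\omega(\rho_N)$, and summing over $t$ gives the bound.
\end{IEEEproof}

The second lemma uses only that there are finitely many weights.

\begin{lemma}\label{lem:attain}
If $J_\epsilon<\infty$, then some winning strategy of $\hat\T_\epsilon$ has
cost $J_\epsilon$.
\end{lemma}

\begin{IEEEproof}
Let $c=J_\epsilon+1$. A path of cost at most $c$ uses each positive weight $w$
at most $c/w$ times, so the costs of such paths form a finite set $F$. If a
winning strategy has cost at most $c$, that cost is the supremum of a nonempty
subset of $F$, and so belongs to $F$. The infimum defining $J_\epsilon$ is
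therefore a minimum.
\end{IEEEproof}

The third lemma runs an abstract strategy on the system itself.

\begin{lemma}\label{lem:extract}
Suppose that $\T_\D$ is complete or $\hat\T_\epsilon$ is guarded. Then every
winning strategy $\hat\sigma$ of $\hat\T_\epsilon$ yields a winning control for
$\D$ whose cost is at most that of $\hat\sigma$.
\end{lemma}

\begin{IEEEproof}
Start at $x_0=x_0^*$. As long as $\hat\sigma$ is defined on
$\cell{x_0}\cell{u_0}\ldots\cell{x_t}$, take any $u_t$ in the cell it
prescribes and put $x_{t+1}=f(x_t,u_t)$. Under either hypothesis the pair
$(\cell{x_t},\cell{u_t})$ is safe, so $x_{t+1}\in\X$. Thus
$(\cell{x_t},\cell{u_t},\cell{x_{t+1}})$ is an abstract transition, of weight at
least $\J(x_{t+1},u_t)$. The cells form a path conforming to $\hat\sigma$.
Since $\hat\sigma$ is winning, the process stops, and the trace of this path is
in $\Pi$. The trajectory has the same trace and no greater cost.
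\end{IEEEproof}

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main}.}
Part (a) is Lemma~\ref{lem:tube} with $J^*=\Jopt$, and part (b) is
Lemma~\ref{lem:attain}. For (c), Lemma~\ref{lem:extract} turns
$\hat\sigma_\epsilon$ into a winning control of cost at most $J_\epsilon$.
Together with (a), this gives
\[
  \Jopt\le J_\epsilon\le\Jopt+N\,\omega(K^N\epsilon)
  \qquad\text{for all }\epsilon\le r/K^N .
\]
The last term tends to zero with $\epsilon$. \hfill$\blacksquare$

\begin{remark}
The hypothesis in (c) serves only to make the extraction succeed. Consider any
run of the algorithm with the plain abstraction, on a system that need not be
complete. If the extraction step returns a winning control of cost at most
$J_\epsilon$ on all fine grids, as \cite{LP} specifies it to do, then
$\Jopt\le J_\epsilon$ and convergence again follows from (a).
\end{remark}

\begin{remark}
Under the hypotheses of (c), a Lipschitz cost gives
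$J_\epsilon-\Jopt=O(\epsilon)$, with a constant that depends on $N$. Also,
Lemma~\ref{lem:tube} does not require $\bu^*$ to be optimal. For convergence,
the robust optimal control may thus be replaced by a sequence of robust winning
controls whose costs tend to $\Jopt$.
\end{remark}

\section{An Incomplete System}\label{sec:example}

This section is not needed for the proof. It shows that the hypothesis in
Theorem~\ref{thm:main}(c) cannot simply be deleted. Let $\X=\U=[0,4]$,
$x_0^*=5/2$ and $\J\equiv1$, with the following regions.
\[
\begin{array}{c|cccc}
  \text{region} & [0,1] & (1,2] & (2,3] & (3,4]\\ \hline
  \text{label}  & a     & b     & c     & d\\
  f(x,u)        & 12x   & x/3   & u     & u
\end{array}
\]
Let $\Pi=\{cbad,\ ccccd\}$. No trajectory has the trace $cbad$, because
$x_1\in(1,2]$ forces $x_3=4x_1>4$. The inputs $5/2,\,5/2,\,5/2,\,7/2$ produce
the trace $ccccd$ with margin $1/4$. They form a robust optimal control, and
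$\Jopt=4$.

Now take the plain abstraction for $\epsilon=2^{-i}$ with $i\ge4$. The cells are
the nonempty sets $(k\epsilon,(k+1)\epsilon]\cap[0,4]$ with $k\in\mathbb{Z}$.
Play the input cell $V=(1,1+\epsilon]$ three times.
\begin{enumerate}
\item The only successor of $\cell{5/2}$ is the state cell $(1,1+\epsilon]$,
  labeled $b$.
\item The image of this cell is $(1/3,\,1/3+\epsilon/3]$. The fractional part
  of $2^i/3$ is $1/3$ or $2/3$, so the image lies in $\cell{1/3}$. This cell,
  labeled $a$, is the only successor.
\item The input $V$ is enabled at $\cell{1/3}$, because $12\cdot\frac13=4\in\X$.
  Every $y\in\cell{1/3}$ has $12y>4-12\epsilon>3$, so all successors are
  labeled $d$.
\end{enumerate}
This strategy wins at cost $3$. Hence $J_\epsilon\le3<\Jopt$ for all $i\ge4$.
The third move is unsafe, and the guard removes it.

\section{Conclusion}\label{sec:conclusion}

Given a continuous cost and a robust optimal control, the convergence of the
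abstract optimal costs reduces to the single estimate \eqref{eq:step}, provided
that the system is complete or the abstraction is guarded. The resulting error
bound involves the length and margin of an optimal control, which are usually
unknown in advance. It therefore gives a rate of convergence, but not a
stopping rule for the refinement.

\end{document}
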